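# How Many Low-Density Separators Can Hide from a Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Lu, Pál and Sotáková showed that the homogeneous hyperplane of lowest density can be learned consistently, but not at a uniform rate. We ask how many hyperplanes can beat the one that a learner outputs. We consider densities on $\mathbb R^d$ that lie under a fixed envelope and have no quantitative smoothness. For $d\ge3$ and a large sample size $m$, the minimax fraction of hyperplanes that are better by more than $\epsilon$ has exact order $\epsilon^{-2(d-1)}(\ln m/m)^{d-2}$. In the plane it does not tend to zero. We also determine all measures on hyperplanes for which this fraction tends to zero. Apart from point masses, they are the measures for which a random hyperplane can almost never be identified from one random point on it. The transition occurs at Hausdorff dimension one.

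## 1 Introduction

Guarantees in nonparametric unsupervised learning usually take one of two forms: consistency under weak assumptions, or rates under smoothness assumptions. The rates typically deteriorate as the dimension grows. This paper exhibits a task with uniform rates that need no smoothness and that improve with the dimension.

The task comes from Ben-David, Lu, Pál and Sotáková [3]. A learner receives an i.i.d. sample from a continuous density and looks for the hyperplane through the origin on which the density has the smallest integral. They proved that a soft-margin algorithm is consistent and that no algorithm converges uniformly. Their counterexample is a density on an interval with one valley, too narrow for the sample to detect. The same device hides a good hyperplane in any dimension. It does not tell us whether the learner overlooks a few exceptional hyperplanes or a large share of them.

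We therefore ask: *in the worst case, what fraction of all hyperplanes have noticeably lower density than the one that is learned from $m$ points?*

In the plane, distinct lines meet only at the origin. Valleys along them do not interact, and a constant fraction of the lines can be hidden. From dimension three on, the valleys cross, and a bounded density has room for only a limited number of them.

Pavlidis, Hofmeyr and Tasoulis [14] developed the criterion of [3] into a practical method that minimizes a Gaussian kernel estimate. We know of no uniform guarantee for this problem without smoothness assumptions. Comparing a learner with a top quantile of the alternatives is familiar from infinite-armed bandits [2, 8], as is the idea of drawing random candidates. In that setting each alternative can be sampled directly, whereas a given hyperplane almost surely contains no data point.

The analysis behind our upper bounds is classical. Integration over hyperplanes is smoothing when $d\ge3$ (Falconer [5], Oberlin and Stein [13]). A family of hyperplanes of dimension greater than one has a union of positive volume (Oberlin [12], Falconer and Mattila [7]). Our bias estimate is a Gaussian form of the energy method used in such results, which goes back to Kaufman [9]. Klartag and Regev [10] prove a related concentration phenomenon for random equators as $d\to\infty$. These works do not address what a finite sample can reveal.

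We allow the fraction to be measured by any probability measure $\nu$ on hyperplanes, and prove two results. First, if $\nu$ is regular of dimension $s>1$, then for small $\epsilon$ and large $m$ the minimax fraction of hyperplanes that beat the learner by more than $\epsilon$ is
$$
\Theta\!\left(\epsilon^{-2s}\left(\frac{\ln m}{m}\right)^{s-1}\right),
$$
with constants independent of $\epsilon$ and $m$. The uniform measure has $s=d-1$. Second, for arbitrary $\nu$ we give a necessary and sufficient condition for the fraction to tend to zero. It shows that the obstacle is a family of competitors that is too *small*. Finite families and curves of hyperplanes defeat every learner, while measures of dimension greater than one never do.

Section 2 gives the definitions. Section 3 presents two algorithms, one attaining the rate and one covering every $\nu$ that satisfies the condition. Section 4 proves that the rate is optimal, and Section 5 proves that the condition is necessary. Section 6 lists some remaining questions.

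## 2 Preliminaries

Let $d\ge2$. We identify the hyperplane $w^\perp$ with its unit normal $w$, up to sign. The set $\mathcal H$ of these hyperplanes is compact in the metric
$$D(w,v)=\sqrt{1-(w\cdot v)^2}.$$
We write $\Delta(w,t)$ for the closed ball of radius $t$ in this metric. As in [3], the density of a hyperplane is $\overline f(w)=\int_{w^\perp}f$.

Let $\varphi(x)=e^{-\pi\|x\|^2}$. Fix $B\ge3$, and let $\mathcal F_B$ be the family of continuous probability densities $f\le B\varphi$ on $\mathbb R^d$. No modulus of continuity is imposed. The family contains every continuous density that is supported in the unit ball and bounded by $Be^{-\pi}$. For large $B$, our lower bounds hold already for that subfamily.

An *algorithm* $L$ is a Borel map from a sample and an independent random seed to $\mathcal H$. Let $\nu$ be a Borel probability measure on $\mathcal H$, known to the algorithm. The output need not lie in the support of $\nu$.

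**Definition 1.** The *$\epsilon$-rank* of a hyperplane $w$ is
$$\operatorname{rank}_\epsilon(w)=\nu\{v:\overline f(v)<\overline f(w)-\epsilon\}.$$
Let $\tau_m(\epsilon)$ be the infimum of those $\tau$ for which some algorithm satisfies
$$\Pr_{S\sim f^m}[\operatorname{rank}_\epsilon(L(S))>\tau]\le \tfrac14\qquad\text{for all } f\in\mathcal F_B .$$
We call $\nu$ *learnable* if $\tau_m(\epsilon)\to0$ for every $\epsilon>0$.

**Definition 2.** The measure $\nu$ is *$s$-Frostman*, with constant $A$, if $\nu(\Delta(w,t))\le At^s$ for all $w$ and all $t>0$. It is *$s$-regular* if, in addition, $\nu(\Delta(w,t))\ge t^s/A$ for all $w$ in its support and all $t\le1$.

The uniform measure is $(d-1)$-regular. It is $(d-1)$-Frostman with constant $1$, because $D^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. The uniform measure on normals with $k$ nonzero coordinates is $(k-1)$-regular.

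The function $\varphi$ is a probability density both on $\mathbb R^d$ and on each $w^\perp$. Call the resulting measures $\gamma$ and $\gamma_w$. Writing $\mu(g)=\int g\,d\mu$, we have $\overline f(w)=\gamma_w(g)$ for $g=f/\varphi$.

**Definition 3.** Draw $W\sim\nu$ and then $X\sim\gamma_W$. We call $\nu$ *traceable* if some Borel map $\omega:\mathbb R^d\to\mathcal H$ satisfies $\Pr[\omega(X)=W]>0$.

We recall some standard Gaussian facts. Inner products and norms of functions are those of $L^2(\gamma)$. For $0<r<1$, the Ornstein–Uhlenbeck operator is
$$U_rg(x)=\int g\big(rx+\sqrt{1-r^2}\,z\big)\,d\gamma(z).$$
It is symmetric with respect to $\gamma$. As $r\to1$, we have $U_rg\to g$ in $L^1(\gamma)$ for $g\in L^1(\gamma)$, and pointwise for bounded continuous $g$. For a finite measure $\mu$, let $U_r\mu$ be the nonnegative function satisfying $\langle g,U_r\mu\rangle=\mu(U_rg)$ for all bounded $g$.

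Let $H_k$ be the orthonormal Hermite polynomials for the weight $e^{-\pi t^2}$. They satisfy
$$\langle H_k(w\cdot x),H_l(v\cdot x)\rangle=\mathbf 1_{k=l}\,(w\cdot v)^k .$$
The numbers $\alpha_j=H_{2j}(0)^2=\binom{2j}{j}4^{-j}$ are decreasing, with $\sum_j\alpha_jz^j=(1-z)^{-1/2}$ and $\sum_{j<J}\alpha_j\le2\sqrt J$. We have $U_r\gamma_w(x)=M_r(w\cdot x)$, where, by Mehler's formula,
$$M_r(t)=\frac{1}{\sqrt{1-r^2}}\exp\left(-\frac{\pi r^2t^2}{1-r^2}\right)=\sum_{j\ge0}r^{2j}H_{2j}(0)H_{2j}(t).$$
Consequently
$$\langle U_r\gamma_w,U_r\gamma_v\rangle=\big(1-r^4(w\cdot v)^2\big)^{-1/2}\le \frac1{D(w,v)}.\tag{1}$$

## 3 Uniform Convergence in Rank

Given $\epsilon,\tau,\delta\in(0,1)$, put
$$N=\lceil\tau^{-1}\ln(2/\delta)\rceil,\qquad \eta=\frac{\delta}{2N}.$$
Both of our algorithms draw $N$ candidate hyperplanes i.i.d. from $\nu$, independently of the sample. They compute an estimate $\widehat F(w)$ of $\overline f(w)$ for each candidate and output the first candidate with the smallest estimate. They differ only in the estimate.

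**Lemma 1.** *Suppose that $\Pr[|\widehat F(W)-\overline f(W)|>\epsilon/2]\le\eta$, where $W\sim\nu$ is independent of the sample. Then the output has $\epsilon$-rank at most $\tau$ with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta/2$, all $N$ estimates are accurate to within $\epsilon/2$. The output then has density at most $\epsilon$ above that of every candidate $W_i$. Its $\epsilon$-rank is therefore at most $\min_i\nu\{\overline f<\overline f(W_i)\}$. The terms of this minimum are independent, and each is at most $\tau$ with probability at least $\tau$. So the minimum exceeds $\tau$ with probability at most $(1-\tau)^N\le\delta/2$. ∎

### 3.1 The Hermite Algorithm

For an integer $J\ge1$, let
$$K_J(t)=\sum_{j<J}H_{2j}(0)H_{2j}(t).$$
The *Hermite algorithm* uses the median-of-means estimate (see [11]). It splits the sample into $\lceil8\ln(2/\eta)\rceil$ equal blocks, discarding any remainder. It averages $K_J(w\cdot x)$ over each block and lets $\widehat F(w)$ be the median of these averages.

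**Theorem 1.** *Let $\nu$ be $s$-Frostman with constant $A$, where $s>1$. Put*
$$Q=\left(\frac{32\,sAB}{(s-1)\,\epsilon^2\eta}\right)^{1/(s-1)},\qquad J=\lceil sQ^2\rceil .$$
*There is an absolute constant $C_0$ such that, if $m\ge C_0B\sqrt s\,Q\,\epsilon^{-2}\ln(2/\eta)$, then for every $f\in\mathcal F_B$ the output of the Hermite algorithm has $\epsilon$-rank at most $\tau$ with probability at least $1-\delta$. In particular, for all $m\ge3$ and $\epsilon\in(0,1)$,*
$$\tau_m(\epsilon)\le C(s,A,B)\;\epsilon^{-2s}\left(\frac{\ln m}{m}\right)^{s-1}.$$

The proof rests on a bound for the bias. Let $F_J(w)=\int K_J(w\cdot x)f(x)\,dx$.

**Lemma 2.** *For every $f\in\mathcal F_B$ and every Borel set $E\subseteq\mathcal H$,*
$$\left(\int_E|\overline f-F_J|\,d\nu\right)^2\le B\iint_{E\times E}\frac{e^{-JD(w,v)^2}}{D(w,v)}\,d\nu(w)\,d\nu(v).$$

*Proof (of Lemma 2).* Let $g=f/\varphi$, so that $\|g\|^2=\int gf\le B$. Put
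$$T_{r,w}(x)=\sum_{j\ge J}r^{2j}H_{2j}(0)H_{2j}(w\cdot x).$$
As $r\to1$, the numbers $\langle g,T_{r,w}\rangle$ converge to $\overline f(w)-F_J(w)$, and they are bounded uniformly in $r$ and $w$. Since the $\alpha_j$ decrease,
$$0\le\langle T_{r,w},T_{r,v}\rangle\le\sum_{j\ge J}\alpha_j(w\cdot v)^{2j}\le\frac{(w\cdot v)^{2J}}{D(w,v)}\le\frac{e^{-JD(w,v)^2}}{D(w,v)}.$$
Let $y(w)$ be the sign of $\overline f(w)-F_J(w)$. Apply the Cauchy–Schwarz inequality to $\langle g,\int_Ey(w)T_{r,w}\,d\nu(w)\rangle$ and let $r\to1$. ∎

*Proof (of Theorem 1).* The function $e^{-Jt^2}/t$ is decreasing. Integration by parts and the Frostman condition give, for every $w$,
$$\int\frac{e^{-JD(w,v)^2}}{D(w,v)}\,d\nu(v)\le As\int_0^\infty e^{-Jt^2}t^{s-2}\,dt=\frac{As}{s-1}\,\frac{\Gamma(\frac{s+1}2)}{J^{(s-1)/2}}\le\frac{As}{s-1}\left(\frac sJ\right)^{(s-1)/2}.$$
The last step uses $\Gamma(1+x)\le(1+x)^x$. Lemma 2, applied to $E=\{|\overline f-F_J|>\epsilon/4\}$, now yields
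$$\nu(E)\le\frac{16\,sAB}{(s-1)\epsilon^2}\,Q^{1-s}=\frac\eta2 .$$

For each $w$, the variance of $K_J(w\cdot x)$ under $f$ is at most $B\sum_{j<J}\alpha_j\le2B\sqrt J$. For a suitable $C_0$, every block has at least $128B\sqrt J/\epsilon^2$ points. By Chebyshev's inequality, a block average then differs from $F_J(w)$ by more than $\epsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\eta/2$. Thus Lemma 1 applies.

For the last assertion take $\delta=1/4$ and $\tau=C'\epsilon^{-2s}(\ln m/m)^{s-1}$ with $C'\ge1$. We may assume $\tau<1$. Then $\eta\ge\tau/32\ge m^{1-s}/32$. The required sample size is therefore at most a constant, depending on $s,A,B$, times $C'^{-1/(s-1)}m$. This is at most $m$ when $C'$ is large. ∎

For the uniform measure in dimension $d\ge3$ and $\delta=1/4$, the sample size in Theorem 1 is
$$O\!\left(\sqrt d\,\left(B/\epsilon^2\right)^{\frac{d-1}{d-2}}\,\tau^{-\frac1{d-2}}\,\ln(2/\tau)\right),$$
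with an absolute implied constant.

### 3.2 The Gaussian Soft-Margin Algorithm

The *Gaussian soft-margin algorithm* uses $\widehat F(w)=\frac1m\sum_{x\in S}M_r(w\cdot x)$, where $r=r(m)$. This is a weighted count of the points within distance about $\sqrt{1-r}$ of the hyperplane. Up to normalization it is the criterion of [14].

**Theorem 2.** *Suppose that $\nu$ is not traceable, that $r(m)\to1$, and that $m\sqrt{1-r(m)}\to\infty$. Then for all $\epsilon,\tau,\delta\in(0,1)$ there is an $m_0$ such that, for all $m\ge m_0$ and all $f\in\mathcal F_B$, the output has $\epsilon$-rank at most $\tau$ with probability at least $1-\delta$. In particular, $\nu$ is learnable.*

Let $W,X$ be as in Definition 3, and let $W'$ be a conditionally independent copy of $W$ given $X$. The next lemma takes the place of the Frostman condition. Its second part is close to a special case of Alberti's rank-one theorem [1], but has a short direct proof.

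**Lemma 3.** *If $\nu$ is not traceable, then*

1. *$W\ne W'$ almost surely;*
2. *$X$ has a density $\rho$ with respect to $\gamma$;*
3. *$(W,W')$ has a density $k$ with respect to $\nu\otimes\nu$.*

*Proof (of Lemma 3).* We can realize $W'$ as a Borel function $\omega(X,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of $(W,X)$. If $\Pr[W=W']>0$, then some fixed value of $\xi$ shows that $\nu$ is traceable. This proves part 1.

For a Borel set $E\subseteq\mathcal H$, let $\mu_E=\int_E\gamma_w\,d\nu(w)$, so that $\mu_E(\cdot)=\Pr[X\in\cdot\,,W\in E]$. If $E$ and $E'$ are at distance at least $t>0$, then (1) gives
$$\langle U_r\mu_E,U_r\mu_{E'}\rangle\le\nu(E)\nu(E')/t.\tag{2}$$
Countably many such products $E\times E'$ cover the complement of the diagonal in $\mathcal H\times\mathcal H$.

For one such product, the measure $\mu(\cdot)=\Pr[X\in\cdot\,,W\in E,W'\in E']$ is dominated by both $\mu_E$ and $\mu_{E'}$. By (2), $\|U_r\mu\|^2\le1/t$. Letting $r\to1$, we get $|\mu(g)|\le\|g\|/\sqrt t$ for all bounded continuous $g$. Hence $\mu\ll\gamma$. Part 2 follows from part 1 and the countable cover.

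The density of $\mu_E$ is now $\rho_E(x)=\rho(x)\Pr[W\in E\mid X=x]$, and $U_r\mu_E\to\rho_E$ in $L^1(\gamma)$. Fatou's lemma along a subsequence turns (2) into
$$\mathbb E\big[\rho(X)\mathbf 1_{W\in E}\mathbf 1_{W'\in E'}\big]=\int\rho_E\,\rho_{E'}\,d\gamma\le\nu(E)\nu(E')/t .$$
The same holds for all subrectangles of $E\times E'$. By the monotone class theorem, the measure $\mathbb E[\rho(X)\mathbf 1_{(W,W')\in\,\cdot}]$ is at most $(\nu\otimes\nu)/t$ on $E\times E'$. Since $\rho(X)>0$ and $W\neq W'$ almost surely, part 3 follows. ∎

*Proof (of Theorem 2).* We first claim that if $g_n$ are uniformly bounded Borel functions tending to $0$ weak-star in $L^\infty(\gamma)$, then
$$\int|\gamma_w(g_n)|\,d\nu(w)\to0.\tag{3}$$
Let $y_n(w)$ be the sign of $\gamma_w(g_n)$. It suffices to prove (3) along subsequences on which $y_n$ has a weak-star limit $y$ in $L^\infty(\nu)$. With $z_n=y_n-y$, the integral in (3) equals
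$$\mathbb E[g_n(X)y(W)]+\mathbb E[g_n(X)z_n(W)].$$
The first term tends to zero, because $\rho(x)\,\mathbb E[y(W)\mid X=x]$ belongs to $L^1(\gamma)$. The square of the second term is at most $\sup|g_n|^2$ times
$$\mathbb E\big[\mathbb E[z_n(W)\mid X]^2\big]=\mathbb E[z_n(W)z_n(W')]=\iint z_n(w)z_n(v)k(w,v)\,d\nu(w)\,d\nu(v).$$
This tends to zero when $k$ is a finite sum of products of integrable functions. Such sums are dense in $L^1(\nu\otimes\nu)$ and $|z_n|\le2$, so it tends to zero in general. This proves (3).

Now take any $f_n\in\mathcal F_B$ and any $r_n\to1$. The functions $g_n=(I-U_{r_n})(f_n/\varphi)$ are bounded by $B$. They tend to zero weak-star, since $U_r$ is symmetric and converges strongly to the identity on $L^1(\gamma)$. The bias of $\widehat F(w)$ is
$$\overline f(w)-\mathbb E\widehat F(w)=\gamma_w\big((I-U_r)(f/\varphi)\big).$$
By (3), it tends to zero in $L^1(\nu)$, uniformly over $f\in\mathcal F_B$. By (1), the variance of $\widehat F(w)$ is at most $B/(m\sqrt{1-r^4})$, which also tends to zero. Markov's and Chebyshev's inequalities give the hypothesis of Lemma 1 for all large $m$. ∎

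## 4 The Optimality of the Rate

All our hard densities have the following form. Fix a continuous radial probability density $f_0$ that has compact support, vanishes near the origin, and satisfies $2f_0\le B\varphi$. A normalized cutoff of $\varphi$ will do. For large $B$ we can take $f_0$ supported in the unit ball. Let $\kappa>0$ be the constant value of $\overline{f_0}$.

Let $\sigma$ and $\sigma_w$ be the uniform probability measures on the unit spheres of $\mathbb R^d$ and of $w^\perp$. For a Borel function $G:S^{d-1}\to[\frac23,\frac43]$, put
$$f_G(x)=f_0(x)\,G(x/\|x\|)/\sigma(G).$$
Then $f_G\le2f_0$, and $f_G\in\mathcal F_B$ whenever $G$ is continuous. Since $\overline{f_G}(w)=\kappa\,\sigma_w(G)/\sigma(G)$, for $\lambda>0$ we have
$$\sigma_w(G)-\sigma_v(G)\ge\lambda\quad\Longrightarrow\quad\overline{f_G}(w)-\overline{f_G}(v)\ge\tfrac34\kappa\lambda.\tag{4}$$
The norms of the sample points are independent of their directions, and their law does not depend on $G$. We regard them as part of the seed. The sample then consists of unit vectors with density $G/\sigma(G)$ with respect to $\sigma$.

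From now on, constants $c,C$ may depend on $d,B,\nu,f_0$, but not on $\epsilon$, $m$ or the algorithm. The projection of $v$ onto $w^\perp$ has length $D(v,w)$. Hence $|v\cdot u|\le D(v,w)$ for unit vectors $u\in w^\perp$, and
$$\sigma\{u:|v\cdot u|\le t\}\le Ct,\qquad \sigma_w\{u:|v\cdot u|\le t\}\le \frac{Ct}{D(v,w)}.\tag{5}$$
Let $\psi_h(t)$ equal $1$ for $|t|\le h$, vanish for $|t|\ge2h$, and be linear in between.

**Theorem 3.** *Let $\nu$ be $s$-regular with $s>1$. There are $c,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and all $m\ge m_0(\epsilon)$,*
$$\tau_m(\epsilon)\ge c\;\epsilon^{-2s}\left(\frac{\ln m}{m}\right)^{s-1}.$$

We superpose many thin valleys and ridges at random positions. Their random signs keep the sum of moderate size at most points, and a sine keeps the result bounded everywhere.

Let $\epsilon_0=\kappa/17$ and $a=17\epsilon/\kappa\le1$. For constants $c_1,c_2\in(0,1)$ chosen below, set
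$$h=\frac{c_1\ln m}{a^2m},\qquad n=\left\lfloor\frac{c_2}{a^2h}\right\rfloor,\qquad \ell=h^{(s+1)/(2s)}.$$
Asymptotic notation refers to $m\to\infty$ with $\epsilon$ fixed. Both $h/\ell$ and $n\ell^s$ tend to zero at a polynomial rate. Draw $V_1,\dots,V_n$ from $\nu$ and uniform signs $\theta_1,\dots,\theta_n$, all independently, and define
$$Y(u)=a\sum_{i=1}^n\theta_i\,\psi_h(V_i\cdot u),\qquad G=1+\tfrac13\sin Y .$$
Let $Y^{(i)}$ be the sum without its $i$th term. Let $Y_w$ be the sum restricted to those $i$ with $D(V_i,w)>\ell$. Since $s>1$,
$$\sup_w\ \mathbb E\big[1/D(V_i,w)\big]\le C.\tag{6}$$

We need to know that the distant terms have little effect on a hyperplane.

**Lemma 4.** *For each fixed $w$,*
$$\Pr\big[|\sigma_w(\sin Y_w)|>a/20\big]\le3\exp(-ca^2\ell/h).$$
*The same bound holds if one term is omitted from the sum.*

*Proof (of Lemma 4).* Given the $V_i$, the variable $\sigma_w(\sin Y_w)$ is an odd function of the signs, so its mean is zero. By (5), flipping $\theta_i$ changes it by at most
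$$b_i=\frac{Cah}{D(V_i,w)}\,\mathbf 1_{D(V_i,w)>\ell}\ \le\ \frac{Cah}{\ell}.$$
The $b_i$ are independent, and (6) gives $\sum_i\mathbb Eb_i\le C'/a$. By the Chernoff bound, $\sum_ib_i\le2C'/a$ except with probability $\exp(-c\ell/(a^2h))$. In that case $\sum_ib_i^2\le Ch/\ell$. The bounded differences inequality [4] bounds the conditional probability of a deviation larger than $t$ by $2\exp(-2t^2/\sum_ib_i^2)$. Take $t=a/20$. ∎

*Proof (of Theorem 3).* Call $w$ *far* if $D(w,V_i)>2\ell$ for all $i$.

*Step 1: no far hyperplane has low density.* The function $Y$ is $(n/h)$-Lipschitz. There is a rotation that carries $\sigma_w$ to $\sigma_{w'}$ and moves unit vectors by at most $\sqrt2D(w,w')$. So $w\mapsto\sigma_w(\sin Y)$ is $(\sqrt2n/h)$-Lipschitz.

Take an $(h^2/n)$-net of $\mathcal H$ whose size is polynomial in $m$. By Lemma 4, with probability $1-o(1)$ we have $|\sigma_{w'}(\sin Y_{w'})|\le a/20$ at every net point $w'$. If $w$ is far and $w'$ is a nearest net point, then $Y_{w'}=Y$. Therefore, with probability $1-o(1)$,
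$$\sigma_w(\sin Y)\ge-\frac a{20}-\sqrt2h\ge-\frac a{12}\qquad\text{for all far }w.\tag{7}$$

*Step 2: many hyperplanes have low density.* Say that $w$ is *spoiled for $i$* if at least one of the following holds:

- (a) $D(V_j,w)\le\ell$ for some $j\ne i$;
- (b) $|\sigma_w(\sin Y^{(i)})|>a/20$;
- (c) $\sigma_w\big((Y^{(i)})^2\big)>1$.

Fix $w$. Event (a) has probability at most $nA\ell^s=o(1)$. By Lemma 4, the probability that (b) holds and (a) fails is $o(1)$. By independence of the signs, (5) and (6),
$$\mathbb E\,\sigma_w\big((Y^{(i)})^2\big)\le Cna^2h\le Cc_2 ,$$
so (c) has probability at most $Cc_2$. None of these events involves $V_i$. Fubini's theorem therefore gives
$$\mathbb E\sum_i\nu\{w\in\Delta(V_i,h):w\text{ is spoiled for }i\}\le nAh^s\,(Cc_2+o(1)).$$
Choose $c_2$ so small that, for large $m$, this sum is at most $nh^s/(6A)$ with probability at least $9/10$.

With probability $1-o(1)$, at least $n/3$ of the signs are negative. Almost surely, each $\Delta(V_i,h)$ has measure at least $h^s/A$. For each $i$ with $\theta_i=-1$, remove from $\Delta(V_i,h)$ the hyperplanes spoiled for $i$. The remaining sets are disjoint, by (a) and because $h\le\ell$. With probability at least $9/10-o(1)$, their union $\Omega$ thus satisfies
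$$\nu(\Omega)\ge \frac{nh^s}{6A}\ge c\,\epsilon^{-2s}\left(\frac{\ln m}m\right)^{s-1}.\tag{8}$$

Let $w\in\Omega$ belong to the $i$th set. On the unit sphere of $w^\perp$ we have $Y=Y^{(i)}-a$. Since (c) fails and $\cos y\ge1-y^2/2$, we have $\sigma_w(\cos Y^{(i)})\ge1/2$. Using $\sin a\ge5a/6$, we obtain
$$\sigma_w(\sin Y)=\cos a\;\sigma_w(\sin Y^{(i)})-\sin a\;\sigma_w(\cos Y^{(i)})\le\frac a{20}-\frac{5a}{12}\le-\frac a3.\tag{9}$$

*Step 3: every algorithm outputs a far hyperplane.* Let $P$ be the joint law of the construction, the sample and the seed. Let $P_i$ be the same law, except that the sample is drawn using $G_i=1+\frac13\sin Y^{(i)}$. Given the construction, the likelihood ratio of one observation is
$$\Lambda=\frac{G/\sigma(G)}{G_i/\sigma(G_i)}\le4 .$$
Under $P_i$ it has conditional mean $1$. By (5), its conditional variance is at most $C\sigma((G-G_i)^2)\le Ca^2h$. For $q\ge2$ and $0\le x\le4$ we have $x^q\le1+q(x-1)+C_q(x-1)^2$. So the likelihood ratio of the whole sample satisfies
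$$\mathbb E_{P_i}\big[(dP/dP_i)^q\big]\le\exp(C'_q\,a^2hm)=m^{C'_qc_1}.$$

Let $\mathcal E_i$ be the event $D(L(S),V_i)\le2\ell$. Under $P_i$ the output is independent of $V_i$, so $P_i(\mathcal E_i)\le A(2\ell)^s=Ch^{(s+1)/2}$.

Since $s>1$, we can choose $q\ge2$ with $(1-\frac1q)\frac{s+1}2=1+2\zeta$ for some $\zeta>0$. Then choose $c_1$ with $C'_qc_1/q\le\zeta$. Hölder's inequality gives
$$\sum_{i=1}^nP(\mathcal E_i)\le Cn\,h^{1+2\zeta}\,m^\zeta=m^{-\zeta+o(1)}.$$
Thus the output is far with probability $1-o(1)$, uniformly over algorithms.

*Conclusion.* With probability at least $9/10-o(1)$, the output is far and (7) and (8) hold. By (7) and (9), every $v\in\Omega$ then satisfies $\sigma_{L(S)}(G)-\sigma_v(G)\ge a/12$. By (4), the density of $v$ is lower than that of the output by at least $\kappa a/16>\epsilon$. Hence, for some realization of $G$, the $\epsilon$-rank of the output is at least the bound in (8) with probability greater than $1/4$. ∎

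## 5 The Impossibility of Learning Traceable Measures

A point mass is trivially learnable, since the algorithm can output its atom. Every other traceable measure is not.

**Theorem 4.** *If $\nu$ is traceable and is not a point mass, then there are $\epsilon,\tau>0$ such that $\tau_m(\epsilon)\ge\tau$ for all $m$.*

*Proof.* Fix $m$ and an algorithm $L$. We use the densities $f_G$ of Section 4. The values of $\epsilon$ and $\tau$ will not depend on $m$ or $L$.

*Case 1: $\nu$ has an atom $w_0$.* Here the narrow valley of [3] suffices. Let
$$G_\pm(u)=1\pm\tfrac13\psi_h(w_0\cdot u),\qquad b(w)=\int\psi_h(w_0\cdot u)\,d\sigma_w(u).$$
Then $b(w_0)=1$, while $b(w)\to0$ as $h\to0$ for every $w\ne w_0$. For small $h$, the set $\{b\le1/4\}$ has measure at least $(1-\nu\{w_0\})/2$, and the two sample laws are within $1/4$ in total variation.

Take $\epsilon=\kappa/17$. By (4), an output with $b\le1/2$ has $\epsilon$-rank at least $\nu\{w_0\}$ under $G_-$. An output with $b>1/2$ has $\epsilon$-rank at least $(1-\nu\{w_0\})/2$ under $G_+$. One of these two failures has probability at least $3/8$.

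*Case 2: $\nu$ has no atoms.* In Definition 3, the norm $\|X\|$ is independent of $(W,X/\|X\|)$. By fixing its value, we may assume that $\omega$ is defined on $S^{d-1}$. We may also assume that $u\perp\omega(u)$ for every $u$, since redefining $\omega$ where this fails cannot reduce the probability of success. There is a $p>0$ for which
$$E=\{w:\sigma_w\{\omega=w\}\ge p\}$$
has positive $\nu$-measure. Because $\omega^{-1}(v)\subseteq v^\perp$, the image of $\sigma$ under $\omega$ has no atoms, and the image of $\sigma_w$ has no atom except possibly $w$.

Partition $\mathcal H$ into finitely many Borel cells $I_j$, and let $j(w)$ be the index of the cell containing $w$. Give the cells independent uniform signs $\theta_j$, and put $G(u)=1+\frac13\theta_{j(\omega(u))}$. Then
$$\sigma_w(G)=1+\tfrac13\sum_j\theta_j\beta_j(w),\qquad\text{where }\beta_j(w)=\sigma_w\{\omega\in I_j\}\ge0 .$$

Let the largest cell diameter tend to zero. A finite atomless measure on a compact metric space gives uniformly small mass to sets of small diameter. So the quantities
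$$\sum_j\sigma\{\omega\in I_j\}^2,\qquad\sum_j\nu(I_j)^2,\qquad\sum_{j\ne j(w)}\beta_j(w)^2\quad\text{(for each }w)$$
all tend to zero. By Chebyshev's inequality, the first limit gives $\sigma(G)\to1$ in probability. The second gives $\nu\{w\in E:\theta_{j(w)}=-1\}\to\nu(E)/2$ in probability. The third, with dominated convergence, shows that the $\nu$-measure of the set where $|\sum_{j\ne j(w)}\theta_j\beta_j(w)|>p/2$ tends to zero in probability. Since $\beta_{j(w)}(w)\ge p$ on $E$, with probability $1-o(1)$ we have
$$\nu\{w:\sigma_w(G)\le1-p/6\}\ge\nu(E)/3.\tag{10}$$

Next we consider the output. With respect to independent uniform signs and $\sigma^m$, the signs and the sample have joint density $\sigma(G)^{-m}\prod_{i=1}^mG(u_i)$. This differs from $\prod_iG(u_i)$ by $o(1)$ in $L^1$.

Fix $u_1,\dots,u_m$ and the seed, and hence the output $w$. Both $\prod_iG(u_i)$ and $\mathbf 1_{\sigma_w(G)\ge1}$ are nondecreasing functions of the signs. The second has mean at least $1/2$ by symmetry. Harris's inequality [4] states that nondecreasing functions of independent variables are nonnegatively correlated, so
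$$\mathbb E_\theta\Big[\mathbf 1_{\sigma_w(G)\ge1}\prod_iG(u_i)\Big]\ge\tfrac12\,\mathbb E_\theta\prod_iG(u_i).$$
Integrating over the sample and the seed gives $\Pr[\sigma_{L(S)}(G)\ge1]\ge\frac12-o(1)$. We can therefore fix a partition and signs for which (10) holds and $\Pr[\sigma_{L(S)}(G)\ge1]\ge2/5$.

It remains to make $G$ continuous. Let $\nu_0$ be the law of the output when the sample comes from $f_0$. Under any density of the form $f_G$, the law of the output is at most $2^m\nu_0$. Choose continuous functions $G_k$ with values in $[\frac23,\frac43]$ that converge to $G$ in $L^1$ of the finite measure
$$\sigma+\int\sigma_w\,d(\nu+\nu_0)(w).$$
The sample laws then converge in total variation, and $\sigma_w(G_k)\to\sigma_w(G)$ in $L^1(\nu+\nu_0)$. So for large $k$,
$$\nu\{w:\sigma_w(G_k)\le1-p/7\}\ge\frac{\nu(E)}4,\qquad\Pr_{S\sim f_{G_k}^m}\big[\sigma_{L(S)}(G_k)\ge1-p/56\big]\ge\frac13 .$$
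Take $\epsilon=\kappa p/11$. By (4), the output has $\epsilon$-rank at least $\nu(E)/4$ with probability at least $1/3$. ∎

**Corollary 1.** *Suppose that $\nu$ is not a point mass. Then $\nu$ is learnable if and only if it is not traceable. In particular:*

1. *If $\nu$ gives positive mass to a Borel set of finite one-dimensional Hausdorff measure, it is not learnable. This is always the case when $d=2$.*
2. *If $\nu$ vanishes on all Borel sets of Hausdorff dimension at most one, it is learnable.*

*Proof.* The equivalence follows from Theorems 2 and 4.

For part 1, let $E$ be such a set. It has arbitrarily fine covers by balls $\Delta(w_i,t_i)$ with $\sum_it_i$ bounded. A unit vector $u$ lies on a hyperplane of $\Delta(w_i,t_i)$ only if $|w_i\cdot u|\le t_i$. By (5) and Fatou's lemma, $\sigma$-almost every $u$ lies on only finitely many hyperplanes of $E$. Suppose that $\nu$ is not traceable. By Lemma 3, $X$ has a density, so almost surely it too lies on only finitely many of them. The conditional law of $W$ given $X$ then has an atom with positive probability. This contradicts part 1 of Lemma 3.

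For part 2, let
$$E_k=\{w:\nu(\Delta(w,t))\le kt^{1+1/k}\text{ for all }t>0\}.$$
Outside $\bigcup_kE_k$ we have $\liminf_{t\to0}\ln\nu(\Delta(w,t))/\ln t\le1$. The set of points with this property has Hausdorff dimension at most one [6, Chapter 2], so $\nu(\bigcup_kE_k)=1$. If $\nu$ were traceable, so would be its normalized restriction to some $E_k$. That restriction is $(1+1/k)$-Frostman, so Theorems 1 and 4 would contradict each other. ∎

Finally, the envelope in the definition of $\mathcal F_B$ cannot simply be dropped, even for uniform $\nu$ in dimension $d\ge3$. Let $f_1$ be the density of a non-radial invertible linear image of $f_0$, so that $\overline{f_1}$ has an atomless distribution under $\nu$. For a uniformly random rotation $O$, put
$$f(x)=(1-t)f_0(x)+t^{1-d}f_1(Ox/t).$$
The second component has mass $t$, yet $\overline f(w)=(1-t)\kappa+\overline{f_1}(Ow)$. As $t\to0$ with $m$ fixed, the law of $O\,L(S)$ tends to the uniform law in total variation. For a small $\epsilon$ independent of $m$, the $\epsilon$-rank of the output then exceeds $1/3$ with probability at least $1/2$.

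## 6 Conclusions and open questions

The negative result of [3] depends on requiring the learner to beat *every* hyperplane. For densities under a fixed envelope in dimension $d\ge3$, the hyperplanes that escape the best learner form a fraction of exact order $\epsilon^{-2(d-1)}(\ln m/m)^{d-2}$. For general reference measures, the only obstruction to uniform convergence is that a point may reveal the hyperplane it was drawn from.

Theorem 3 concerns sample sizes that are large in terms of $\epsilon$. If instead $\tau$ is fixed, Theorem 1 gives accuracy $\epsilon=O(m^{-(s-1)/(2s)})$. We have not proved a matching lower bound in that regime, nor determined the best dependence of the constants on $d$.

Our algorithms examine about $1/\tau$ candidates. At the optimal rate this is polynomial in $m$ for fixed $d$, but exponential in $d$. What is the smallest rank attainable in time polynomial in both?

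Traceability also makes sense for spheres and other curved separators. Our proofs use the geometry of hyperplanes mainly through the overlap bounds (1) and (5). It would be interesting to know which nonlinear families obey the same dichotomy.
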